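# Optimal data subsampling for likelihood inference in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations must be kept to preserve the likelihood function of a Poisson regression model with $d$ parameters. We ask for a weighted subset whose negative log-likelihood is within an *additive* $\varepsilon$ of the original wherever either of the two is within $T$ of the minimum. Likelihood ratio tests, confidence regions and posteriors require $T=\Theta(d)$. At this level and for constant $\varepsilon$, we show that the optimal size is $\Theta(d^{7/3})$ for the ID- and square root-link, and $\Theta(d^{(p+3)/2})$ for the $p$th-root-link with integer $p\ge3$. These worst-case bounds contain no logarithmic factors and no complexity parameter, and they depend neither on the number of observations nor on the counts. The canonical log-link also has optimal size $\Theta(d^{7/3})$ when the fitted means are bounded below by a constant. More generally, we determine the optimal size up to constants whenever $T\ge d$ and $1/\varepsilon\ge1$ are polynomial in $d$. As consequences, we obtain Bayesian coresets with a total variation guarantee, and a one-pass algorithm that stores $\tilde O(d^{7/3})$ rows when the counts follow the model, for covariates in any order.

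## 1 Introduction

A coreset replaces a large data set by a small weighted subset with nearly the same loss function. The usual guarantee is multiplicative: the weighted loss $f_w$ must be within a factor $1\pm\varepsilon$ of the loss $f$ [10]. For Poisson regression this is impossible with sublinear size under the canonical log-link [20]. Lie and Munteanu [18] proved the same for the ID- and square root-link. They then obtained sublinear coresets for these two links on a shifted domain, with size depending on a complexity parameter $\rho$ and on the largest count. They left open the $p$th-root-links with $p\geq3$ and the extension to Bayesian inference.

For inference, a multiplicative guarantee is too weak near the optimum. Each positive count contributes at least $1$ to $f$, so the permitted error typically has order $\varepsilon n$. Tests and posteriors depend on differences of $f$ of order $1$. Far from the optimum the guarantee is stronger than needed, since it suffices to know that such parameters fit badly. We therefore study the requirement

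$$|f_w(\beta)-f(\beta)|\le\varepsilon\qquad\text{whenever}\qquad\min\{f(\beta),f_w(\beta)\}\le f^*+T, \tag{1}$$

where $f^*$ is the minimum of $f$. Under (1), the best fit within every submodel is preserved up to $\varepsilon$, unless both data sets put it more than $T$ above the optimum. The classical likelihood ratio confidence regions correspond to $T=\Theta(d)$.

### 1.1 Our contributions

1. For the ID- and square root-link, every data set has a weighted subset of size $O(dT(\sqrt d/\varepsilon)^{2/3})$ satisfying (1) (Theorem 4.1). It preserves the maximum likelihood estimate and the observed information exactly.
2. The construction extends to all integers $p\ge3$, and to the log-link with a dependence on the smallest fitted mean (Theorem 4.1).
3. We prove matching lower bounds (Theorem 6.3). For $p\in\{1,2\}$, throughout the polynomial range of $T\geq d$ and $1/\varepsilon\ge1$, the optimal size has order
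$$\Phi(d,T,\varepsilon):=\min_{k\ge2}\Big\{d^k+dT\big(\sqrt d/\varepsilon\big)^{2/(k+1)}\Big\}, \tag{2}$$
where $k$ ranges over integers. For $T=d$ this has order $d^{7/3}\varepsilon^{-2/3}$ down to $\varepsilon=1/d$. It then stays at order $d^3$ until $\varepsilon=d^{-3/2}$, and continues as a staircase.
4. For every log-concave prior, the posterior is preserved in total variation by a subset of size independent of $n$ (Corollary 4.2).
5. One pass suffices, at a polylogarithmic overhead, if a change-point statistic of the stream is $\tilde O(T)$ (Theorem 5.1). Under the model this holds with high probability for every ordering of the covariates (Lemma 5.2).

### 1.2 Our techniques

We expand the loss around the optimum and construct an ellipsoid that contains the relevant sublevel set. All but $m/2$ rows change so little on this ellipsoid that their Taylor series converge geometrically. The exceptional rows are kept unchanged. There are few of them because a positive count carries at least a constant amount of curvature, so each exceptional row has large leverage. This argument replaces the complexity parameter and the domain shift of [18].

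The remaining rows are thinned by a random walk on their weights. The walk preserves the Taylor polynomial of degree $k$ exactly, which costs $d^k$ rows. It changes each higher normalized moment tensor by only about $\sqrt d/m$. The first unmatched degree, $k+1$, gives the second term of (2).

For the lower bound, rows are edges of a $(k+1)$-partite hypergraph, arranged in bundles of $\Theta(d)$ edges that share $k$ vertices. A mixed finite difference of order $k+1$ isolates the deleted edges of one bundle. Their errors add up, which shows that the factor $\sqrt d$ is necessary.

### 1.3 Related work

Multiplicative coresets of near-linear size in $d$ are known for logistic regression under a complexity assumption [21], and for approximately symmetric losses of at most quadratic growth [13]. Related coresets for transformation models appear in [8]. Even where a bound $\tilde O(d/\varepsilon^2)$ applies to the excess loss, it gives only $\tilde O(d^3/\varepsilon^2)$ for (1) at $T=d$.

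Bayesian coresets were introduced in [12], and polynomial approximations of the likelihood were used as summaries in [11]. Campbell [3] showed under regularity conditions that importance sampling needs $\Omega(n)$ points to preserve the posterior. He also showed that optimized weights need only $\operatorname{polylog}(n)$ points, under subexponentiality and alignment assumptions. Those results are asymptotic in $n$.

The rate $\sqrt d/m$ for analytic functions of inner products in the unit ball, obtained by balancing tensor powers, is due to Karnin and Liberty [14]. Lemma 3.1 is a version of their bound with exact linear constraints. Its proof uses the walk of Lovett and Meka [19], iterated reweighting as in [22], and the removal of top singular directions as in [1]. Lemma 3.2 adapts the reweighting of [4]. The streaming algorithm combines outlier removal [9], a determinant potential [5], and merge-and-reduce [2]. Lemma 6.2 uses the polynomial designs of [7] and is related to the spectral lower bounds for $\ell_p$ subspace sketches and embeddings in [16, 17].

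## 2 Preliminaries and the Poisson model

The data are row vectors $x_i\in\mathbb R^d$, $d\ge2$, with counts $y_i\in\mathbb N_0$. The mean is $\mu(x_i\beta)$, where $\mu(z)=e^z$ for the log-link and $\mu(z)=z^p$ for the $p$th-root-link with integer $p\ge1$. Set

$$g_y(z)=\mu(z)-y\log\mu(z)+\log y!,\qquad f_w(\beta)=\sum_{i:\,w_i>0}w_i\,g_{y_i}(x_i\beta),\qquad f=f_{\mathbf 1}.$$

For root-links, $g_0(z)=z^p$, and $g_y(z)=\infty$ if $y\ge1$ and $z\le0$.

Parameters range over a closed convex set $K$. For root-links we require $x_i\beta\ge0$ on $K$ for the rows with $y_i=0$. These sign constraints are part of the parameter space, and we do not compress them. They are automatic when covariates and coefficients are nonnegative. Nothing is required for rows with positive counts. We assume that $f^*=\min_Kf$ is finite and attained at $\hat\beta$.

Throughout, $T\ge d$ and $\varepsilon,\lambda\in(0,1]$. Constants $C,c>0$ and Landau symbols may depend on $p$ and on a fixed integer $k\ge2$. Running times count real-arithmetic and standard linear algebra operations.

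**Definition 2.1.** A vector $w\in\mathbb R_{\ge0}^n$ is a *$(T,\varepsilon)$-likelihood coreset* if (1) holds for all $\beta\in K$. Its size is its number of nonzero entries.

Fix an *anchor* $\beta_0\in K$ with finite loss and write $\Delta=\beta-\beta_0$. The remainder of row $i$ after linearization is

$$B_i(\beta)=g_{y_i}(x_i\beta)-g_{y_i}(x_i\beta_0)-g'_{y_i}(x_i\beta_0)\,x_i\Delta .$$

It is nonnegative on $K$. Let $B_w=\sum_iw_iB_i$ and $B=B_{\mathbf 1}$.

**Definition 2.2.** Row $i$ is *$\lambda$-regular* at $\beta_0$ if $B_i(\beta)=a_i\phi_i(u_i\Delta)$ for a number $a_i\ge\lambda$, a row vector $u_i$, and a convex function $\phi_i:\mathbb R\to[0,\infty]$ satisfying

$$\phi_i(v)=\sum_{j\ge2}c_{ij}v^j\quad(|v|<1),\qquad c_{i2}=\tfrac12,\qquad|c_{ij}|\le\tfrac12 .$$

The Hessian of such a row at $\beta_0$ is $a_iu_i^\top u_i$.

**Lemma 2.3.** *Let $z_i=x_i\beta_0$.*

*(a) Under the log-link, row $i$ is $e^{z_i}$-regular with $a_i=e^{z_i}$ and $u_i=x_i$.*

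*(b) Under the $p$th-root-link, every row with $y_i\ge1$ is $(1/p)$-regular with $a_i=(y_i+(p-1)z_i^p)/p$ and $u_i=px_i/z_i$.*

*(c) In both cases, moving the anchor by $\Delta$ with $|u_i\Delta|\le1/2$ multiplies $a_i$ and $u_i$ by factors in $[1/2,2]$.*

*(d) Every regular row satisfies $\phi_i(v)\ge\frac1{12}\min\{v^2,|v|\}$ for all $v$.*

For positive definite $H$ we write $\|\Delta\|_H^2=\Delta^\top H\Delta$ and $\|u\|_{H^{-1}}^2=uH^{-1}u^\top$. For a tensor $A$ of order $j$, $\|A\|_F$ is the Euclidean norm of its entries, and $\|A\|$ is the maximum of $\langle A,v_1\otimes\dots\otimes v_j\rangle$ over unit vectors.

## 3 Coreset construction

### 3.1 Reducing moment tensors

The first lemma keeps $N$ linear statistics exactly and approximates tensors of all orders at once.

**Lemma 3.1.** *Let each row carry a vector $\kappa_i\in\mathbb R^N$, a number $s_i\ge0$, and tensors $A_{ij}\in(\mathbb R^d)^{\otimes j}$, $j\ge1$, with $\|A_{ij}\|_F\le s_i$. Let $S=\sum_is_i$, $m\ge10(N+1)$ and $\delta\in(0,1/2)$. A randomized algorithm finds $w\ge0$ of size at most $m$ with $\sum_iw_i\kappa_i=\sum_i\kappa_i$ such that, with probability at least $1-\delta$,*

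$$\Big\|\sum_i(w_i-1)A_{ij}\Big\|\le Cj^2\sqrt{d+\log(1/\delta)}\;\frac Sm\qquad\text{for all }j.$$

*For rank-one tensors the expected time is $n\cdot\operatorname{poly}(m,d)$.*

### 3.2 Bounding the number of exceptional rows

To apply Lemma 3.1 we need a norm in which most rows are short.

**Lemma 3.2.** *Let $a_i\ge\lambda$, let the $u_i$ span $\mathbb R^d$, and let $\tau>0$. There are $\omega_i\in(0,1]$ such that $H=\sum_i\omega_ia_iu_i^\top u_i$ satisfies $\omega_i\|u_i\|_{H^{-1}}\le\tau$ for all $i$, and at most $2d/(\lambda\tau^2)$ rows have $\omega_i<1$.*

### 3.3 Combining the results

We keep the rows with $\omega_i<1$ and reduce the others. The construction depends only on the budget $m$, and its error bound adapts to the level of the query.

**Proposition 3.3.** *Suppose all rows are $\lambda$-regular at $\beta_0$, and $m\ge Cd^k$. There is $w\ge0$ of size at most $m$ such that $f_w$ and $f$ have the same Taylor polynomial of degree $k$ at $\beta_0$, and*

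$$|f_w(\beta)-f(\beta)|\le C\lambda\sqrt d\,\Big(\frac{d\,b}{\lambda m}\Big)^{(k+1)/2}\quad\text{whenever}\quad b:=\min\{B(\beta),B_w(\beta)\}\le\frac{\lambda m}{192\,d}.$$

Under a root-link, a zero count can have arbitrarily small curvature. Its loss is a polynomial, however, and we can use Lewis' change of basis instead of Lemma 3.2.

**Proposition 3.4.** *Consider the $p$th-root-link and suppose all counts are zero. There is $w\geq0$ of size at most $\binom{d+p}p$ with $f_w=f$. For $p\ge3$ and $m\ge Cd^2$ there is also $w\ge0$ of size at most $m$ that preserves the Taylor polynomial of degree $2$ at $\beta_0$ and satisfies*

$$|f_w(\beta)-f(\beta)|\le C\,\frac{d^{(p+1)/2}}m\,B(\beta)\qquad\text{for all }\beta\in K.$$

## 4 Main approximation result

With anchor $\hat\beta$ we have $B\le f-f^*$ on $K$, so the two propositions give the guarantee (1).

**Theorem 4.1.** *For every fixed $k\ge2$ there is a $(T,\varepsilon)$-likelihood coreset of size*

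$$\begin{cases}O\big(d^k+dT(\sqrt d/\varepsilon)^{2/(k+1)}\big)&\text{for }p\in\{1,2\},\\[3pt] O\big(d^k+dT(\sqrt d/\varepsilon)^{2/(k+1)}+\min\{d^p,\ d^{(p+1)/2}T/\varepsilon\}\big)&\text{for }p\ge3,\\[3pt] O\big(d^k+\frac{dT}\lambda(1+\lambda\sqrt d/\varepsilon)^{2/(k+1)}\big)&\text{for the log-link, if all }e^{x_i\hat\beta}\ge\lambda.\end{cases}$$

*The functions $f_w$ and $f$ have the same value, gradient and Hessian at $\hat\beta$, and $\hat\beta$ minimizes $f_w$ over $K$. Given $\hat\beta$, such a coreset is found with probability at least $0.9$ in expected polynomial time. For $p\in\{1,2\}$ and for the log-link, the time is linear in $n$.*

Condition (1) is two-sided. If $\beta\in K$ fits the coreset well, then $f(\beta)$ is finite. The sign constraints of all discarded rows with positive counts therefore hold automatically.

The same construction applies to posteriors.

**Corollary 4.2.** *Let the prior have a log-concave density on $K$, and let the posterior be proper with a mode $\beta_0$. Run the construction with anchor $\beta_0$ and $T=2d+2\log(1/\varepsilon)$. For the log-link, let $\lambda$ bound the means at $\beta_0$ from below. Then the posteriors of the coreset and of the full data have total variation distance at most $4\varepsilon$.*

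## 5 Construction in one pass

In a stream, $\hat\beta$ is not available in advance, and later rows may contradict earlier ones. For an interval $I$ of the stream, let $f_I$ be its loss and $f_I^*=\min_Kf_I$. We measure the contradiction by the largest log-likelihood ratio in favour of a change point,

$$\Lambda=\max_{1\le s<t\le n}\big(f^*_{[1,t]}-f^*_{[1,s]}-f^*_{(s,t]}\big).$$

In this section $K$ is known in advance. For some $M\ge2$, all $i$ and all $\beta\in K$, we assume $\|x_i\|,\|\beta\|\le M$ and $\mu(x_i\beta)\in[1/M,M]$. For root-links we assume $x_i\beta>0$ and put $\lambda=1/p$. For the log-link, $\lambda$ is a lower bound on the means over $K$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $M$, $1/\delta$ and the largest count $y_{\max}$.

**Theorem 5.1.** *Given $\Lambda_0\ge\Lambda$, a one-pass algorithm outputs a $(T,\varepsilon)$-likelihood coreset with probability at least $1-\delta$. It stores*

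$$\tilde O\Big(\frac{d(T+\Lambda_0)}\lambda\big(1+\lambda\sqrt d/\varepsilon\big)^{2/3}\Big)$$

*rows, and $O(d^p)$ further rows for the $p$th-root-link.*

The algorithm holds each row in a buffer until other rows have determined its linear predictor accurately. The row then moves to a pool, which is reduced by Lemma 3.1. The next lemma shows that $\Lambda$ is small when the model holds.

**Lemma 5.2.** *Fix the rows $x_i$ and their order. Let the $y_i$ be independent Poisson variables with means $\mu(x_i\beta^\circ)$, where $\beta^\circ\in K$. Then $\Lambda=O(d\log(nM/\delta))$ with probability at least $1-\delta$.*

For $T=d$, the memory is thus $\tilde O(d^{7/3}\varepsilon^{-2/3})$ rows for $p\in\{1,2\}$, and also for the log-link with constant $\lambda$.

## 6 Lower bounds

The first bound shows that the degree $k+1$ error in Proposition 3.3 is unavoidable until order $d^{k+1}$ rows are kept.

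**Lemma 6.1.** *Fix $k\ge2$ and let $d$ be sufficiently large. Consider either the $p$th-root-link with $p\ne k+1$ and $\lambda=1$, or the log-link with $\varepsilon/\sqrt d\le\lambda\le1$. There is a data set with fitted means at least $\lambda$ for which every $(T,\varepsilon)$-likelihood coreset has size*

$$\Omega\Big(\min\Big\{d^{k+1},\ \frac{dT}\lambda\Big(\frac{\lambda\sqrt d}\varepsilon\Big)^{2/(k+1)}\Big\}\Big).$$

This remains true if weights may be negative and an arbitrary polynomial of degree $k$ may be added to $f_w$. For $k=2$, storing the gradient and Hessian separately therefore does not help.

The second bound shows that the cost of zero counts is also necessary.

**Lemma 6.2.** *For the $p$th-root-link with $p\ge3$ and sufficiently large $d$, there is a data set for which every $(T,\varepsilon)$-likelihood coreset has size $\Omega(\min\{d^p,d^{(p+1)/2}T/\varepsilon\})$.*

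**Theorem 6.3.** *Fix $A\ge1$. Let $d$ be sufficiently large, $d\le T\le d^A$ and $d^{-A}\le\varepsilon\le1$. Up to constants depending only on $A$ and $p$, the worst-case size of a smallest $(T,\varepsilon)$-likelihood coreset is*

$$\begin{cases}\Phi(d,T,\varepsilon)&\text{for }p\in\{1,2\},\\ \Phi(d,T,\varepsilon)+\min\{d^p,d^{(p+1)/2}T/\varepsilon\}&\text{for }p\ge3,\\ \Phi(d,T/\lambda,\varepsilon/\lambda)&\text{for the log-link with fitted means at least }\lambda\in[\varepsilon/\sqrt d,1].\end{cases}$$

## 7 Concluding remarks

Theorem 6.3 determines how many rows are needed to preserve the Poisson likelihood in the region used for inference. The bounds grow with $T$, in agreement with the impossibility of approximating the loss at all parameters [18, 20]. We make no multiplicative claim above level $T$. Our lower bounds concern weighted subsets and the uniform guarantee (1). We have not determined the bit complexity of arbitrary summaries, and we do not claim that Corollary 4.2 is optimal for a single posterior.

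## References

[1] N. Bansal, H. Jiang, R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. STOC 2023.

[2] J. L. Bentley, J. B. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.

[3] T. Campbell. General bounds on the quality of Bayesian coresets. NeurIPS 2024.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[5] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX 2016.

[6] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

[7] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.

[8] Z. Ding, K. Ickstadt, N. Klein, A. Munteanu, S. Omlor. Scalable learning of multivariate distributions via coresets. arXiv:2603.19792, 2026.

[9] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

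[10] D. Feldman, M. Schmidt, C. Sohler. Turning big data into tiny data. *SIAM J. Comput.*, 2020.

[11] J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NeurIPS 2017.

[12] J. Huggins, T. Campbell, T. Broderick. Coresets for scalable Bayesian logistic regression. NeurIPS 2016.

[13] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. STOC 2024.

[14] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT 2019.

[15] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[16] Y. Li. A near-optimal lower bound for $\ell_p$-subspace embeddings. arXiv:2608.14201, 2026.

[17] Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 2021.

[18] H. C. Lie, A. Munteanu. Data subsampling for Poisson regression with $p$th-root-link. NeurIPS 2024.

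[19] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

[20] A. Molina, A. Munteanu, K. Kersting. Coresets for dependency networks. arXiv:1710.03285, 2017.

[21] A. Munteanu, S. Omlor. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. ICML 2024.

[22] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA 2020.

[23] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

## A Proofs for the Poisson model

**Proof of Lemma 2.3.** For (a), take $\phi_i(v)=e^v-1-v$.

For (b), put $t=x_i\Delta/z_i$. For $|t|<1$,

$$B_i=z_i^p\big((1+t)^p-1-pt\big)+py_i\big(t-\log(1+t)\big)=\sum_{j\ge2}\Big(z_i^p\binom pj+\frac{(-1)^jpy_i}j\Big)t^j.$$

The coefficient of $t^2$ is $p^2a_i/2$. Since $\binom pj\le p^{j-2}\binom p2$, the coefficient of $t^j$ has absolute value at most $p^ja_i/2$. Now substitute $v=pt$.

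For (c), under the log-link $u_i$ is unchanged and $a_i$ is multiplied by $e^{u_i\Delta}$. Under a root-link $|t|\le1/(2p)$, so both $(1+t)^{-1}$ and $(1+t)^p$ lie in $[1/2,2]$.

For (d), if $|v|\le1/3$ then $\phi_i(v)\ge\frac{v^2}2\big(1-\frac{|v|}{1-|v|}\big)\ge v^2/4$. For larger $|v|$, convexity and $\phi_i(0)=0$ give $\phi_i(v)\ge3|v|/36$. ∎

## B Proofs for coreset construction

We first describe the walk. Let $P_V$ denote the orthogonal projection onto $V$.

**Lemma B.1.** *Let $V\subseteq\mathbb R^\ell$ be a subspace of dimension at least $\ell/2$. In polynomial time one can sample $\xi\in V\cap[-1,1]^\ell$ such that the expected number of coordinates equal to $-1$ is at least $\ell/16$, and $\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{12\|P_V\theta\|^2}$ for all $\theta$.*

*Proof.* Start at $\xi=0$, put $\gamma=\ell^{-1/2}$, and perform $24\ell$ steps. Call a coordinate frozen if it equals $\pm1$. In step $t$, let $V_t$ consist of the vectors of $V$ that vanish on the frozen coordinates. Draw uniform signs $\sigma\in\{\pm1\}^\ell$ and put $\zeta_t=P_{V_t}\sigma$. Let $\gamma_t\le\gamma$ be maximal such that both $\xi\pm\gamma_t\zeta_t$ lie in the cube, and add $\gamma_t\zeta_t$ to $\xi$.

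The length $\gamma_t$ is invariant under $\sigma\mapsto-\sigma$. Hence the walk is a martingale with a symmetric law, and conditionally on the past,

$$\mathbb Ee^{\gamma_t\langle\theta,\zeta_t\rangle}=\mathbb E\cosh(\gamma_t\langle P_{V_t}\theta,\sigma\rangle)\le\mathbb E\cosh(\gamma\langle P_{V_t}\theta,\sigma\rangle)\le e^{\gamma^2\|P_V\theta\|^2/2}.$$

Multiplying over the steps proves the exponential bound.

A step with $\gamma_t<\gamma$ freezes a new coordinate with conditional probability at least $1/2$. So there are at most $2\ell$ such steps in expectation. Let $q$ be the probability that fewer than $\ell/4$ coordinates are frozen at the end. Then $\mathbb E\|\zeta_t\|^2=\mathbb E\dim V_t\ge q\ell/4$, and always $\|\zeta_t\|^2\le\ell$. Therefore

$$\ell\ge\mathbb E\|\xi\|^2\ge\gamma^2\big(24\ell\cdot q\ell/4-2\ell\cdot\ell\big)=6q\ell-2\ell .$$

Thus $q\le1/2$, and at least $\ell/8$ coordinates are frozen in expectation. By symmetry, half of this expectation comes from coordinates equal to $-1$. ∎

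**Proof of Lemma 3.1.** Append $s_i$ to $\kappa_i$, so that $\sum_iw_is_i=S$ is maintained. The error in each order is then at most $2S$, which proves the claim for $j>m$.

Start with $w=\mathbf 1$, and perform the following round while the size $n'$ of $w$ exceeds $m$. At least $n'/2$ rows in the support have $w_is_i\le2S/n'$. From these, form $L=\lfloor n'/(2\ell)\rfloor$ disjoint blocks of $\ell=\lfloor m/2\rfloor$ rows. Then $L\ell\ge n'/4$.

For one block, let $F$ be the matrix whose column $i$ concatenates the tensors $w_iA_{ij}/j$ for $j\le m$. Each column has squared norm at most $8S^2/n'^2$. So at most $\ell/4$ squared singular values of $F$ exceed $32S^2/n'^2$. Let $V$ consist of the vectors $\xi$ that are orthogonal to the corresponding right singular vectors and satisfy $\sum_i\xi_iw_i\kappa_i=0$. Then

$$\dim V\ge\ell-\ell/4-(N+1)\ge\ell/2,\qquad\|FP_V\|_{\rm op}^2\le32S^2/n'^2. \tag{3}$$

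Apply Lemma B.1 independently in all blocks and replace $w_i$ by $w_i(1+\xi_i)$. This preserves nonnegativity and the linear constraints. In expectation at least $n'/64$ weights vanish, so with probability at least $1/128$ at least $n'/128$ of them do. Redraw the walks until this happens. The conditioning multiplies the probability of any event by at most $128$.

Fix $j\le m$ and unit vectors $v_1,\dots,v_j$. The round changes $\langle\sum_iw_iA_{ij},v_1\otimes\dots\otimes v_j\rangle$ by a sum over blocks of terms $\langle jF^\top\chi,\xi\rangle$, where $\chi$ is a unit vector. By (3) and Lemma B.1, before conditioning this sum is subgaussian with variance proxy

$$CLj^2S^2/n'^2\le Cj^2S^2/(mn').$$

The unit sphere has a $1/(2j)$-net of size at most $(5j)^d$. The norm of a tensor of order $j$ is at most twice its maximum over $j$-tuples from this net. Take a union bound over the tuples and over $j$. Except with probability $\delta'$, the round changes every $\sum_iw_iA_{ij}$ with $j\le m$ by at most

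$$Cj^2\sqrt{d+\log(1/\delta')}\;\frac S{\sqrt{mn'}}$$

in norm. Choose $\delta'=\delta m/(128n')$. The values of $n'$ exceed $m$ and shrink by a factor $127/128$ or better in each round. So the failure probabilities sum to at most $\delta$, and the errors sum to the claimed bound.

Only the Gram matrix $F^\top F$ is needed to compute $V$. For rank-one tensors its entries take time $\operatorname{poly}(m,d)$. The total number of blocks over all rounds is $O(n/m)$. ∎

**Proof of Lemma 3.2.** Start with $\omega=\mathbf 1$. While some row has $\omega_i\|u_i\|_{H^{-1}}>\tau$, halve $\omega_i$ and update $H$. The leverage scores $\omega_ia_i\|u_i\|_{H^{-1}}^2$ are at most $1$ and sum to $d$. A violating row thus satisfies $\tau^2<\omega_i/a_i$, so $\omega_i>\lambda\tau^2$. Each row is therefore halved at most $1+\log_2\max\{1,1/(\lambda\tau^2)\}$ times.

After its last halving, a row has $\omega_i\le1/2$ and $\omega_i\|u_i\|_{H^{-1}}>\tau/2$. This persists because $H$ only decreases. Its final leverage exceeds $\lambda\tau^2/(4\omega_i)\ge\lambda\tau^2/2$, which bounds the number of such rows. ∎

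**Proof of Proposition 3.3.** The remainders depend only on the projection of $\Delta$ onto the span of the $u_i$. We work in this span when forming $H$ and the tensors. Apply Lemma 3.2 with $\tau^2=4d/(\lambda m)$. The at most $m/2$ rows with $\omega_i<1$ receive weight $1$.

Call the other rows light. For them put $\bar u_i=u_iH^{-1/2}$, so that $\|\bar u_i\|\le\tau$, and define

$$s_i=a_i\|\bar u_i\|^2,\qquad A_{ij}=a_ic_{ij}\tau^{2-j}\bar u_i^{\otimes j}\quad(j>k), \tag{4}$$

with $A_{ij}=0$ for $j\le k$. Then $\|A_{ij}\|_F\le s_i$ and $S\le d$. Let $\kappa_i$ list the coefficients of the degree $k$ Taylor polynomial of $g_{y_i}(x_i\beta)$ at $\beta_0$. Apply Lemma 3.1 to the light rows with budget $\lfloor m/2\rfloor$ and $\delta=1/20$.

The Hessian of the light rows is preserved, so $H=\sum_iw_i\omega_ia_iu_i^\top u_i$ as well. Let $r=\|\Delta\|_H$ and $v_i=u_i\Delta$. Since $\omega_i\le1$ and $\omega_i|v_i|\le\tau r$,

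$$\min\{v_i^2,|v_i|\}\ge\frac{\omega_iv_i^2}{\max\{1,\tau r\}}.$$

Sum this with coefficients $a_i$, and then with coefficients $w_ia_i$. Lemma 2.3(d) gives $b\ge\frac1{12}\min\{r^2,r/\tau\}$. By assumption $b\le1/(48\tau^2)$, so $r^2\le12b$ and $\tau r\le1/2$.

The series of all light rows therefore converge at $\beta$. The other rows contribute equally to $f$ and $f_w$, and their contribution is finite because $b$ is. With $\bar\Delta=H^{1/2}\Delta$,

$$|f_w-f|=\Big|\sum_{j>k}\tau^{j-2}\Big\langle\sum_{i\text{ light}}(w_i-1)A_{ij},\bar\Delta^{\otimes j}\Big\rangle\Big|\le\frac{C\sqrt d\,S}{m\tau^2}\sum_{j>k}j^2(\tau r)^j. \tag{5}$$

This is at most $C\lambda\sqrt d\,(\tau r)^{k+1}$, and $(\tau r)^2\le48db/(\lambda m)$. ∎

**Proof of Proposition 3.4.** The first claim is Carathéodory's theorem for cones, applied to the polynomials $(x_i\beta)^p$.

For the second claim we use that, for $z\ge0$, $t\ge-z$ and $2\le j\le p$,

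$$z^{p-j}|t|^j\le(z+t)^p-z^p-pz^{p-1}t. \tag{6}$$

For $t\ge0$ this follows from the binomial theorem. For $t<0$, the right side equals $p(p-1)t^2\int_0^1(1-s)(z+st)^{p-2}\,ds$. Since $z+st\ge(1-s)z$, this is at least $(p-1)t^2z^{p-2}\ge z^{p-j}|t|^j$.

Fix $3\le j\le p$ and let $v_{ij}=(x_i\beta_0)^{(p-j)/j}x_i$. By (6), $\sum_i|v_{ij}\Delta|^j\le B(\beta)$ on $K$. Lewis' theorem [15] provides a change of coordinates on the span of these vectors such that $v_{ij}\Delta=\bar v_{ij}\bar\Delta_j$ and

$$\sum_i\|\bar v_{ij}\|^{j-2}\,\bar v_{ij}^\top\bar v_{ij}=I.$$

Taking traces gives $\sum_i\|\bar v_{ij}\|^j\le d$. Hölder's inequality gives $\|\bar\Delta_j\|^2\le d^{1-2/j}B(\beta)^{2/j}$. A constant-factor approximation of this position suffices, and it can be computed in polynomial time [6].

Apply Lemma 3.1 with $A_{ij}=\bar v_{ij}^{\otimes j}$ for $3\le j\le p$, with $s_i=\sum_j\|\bar v_{ij}\|^j$, and with the degree $2$ Taylor coefficients as $\kappa_i$. Take $\delta=1/20$. Then $S\le pd$, and

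$$|f_w-f|\le\sum_{j=3}^p\binom pj\frac{Cd^{3/2}}m\|\bar\Delta_j\|^j\le\frac{Cd^{(p+1)/2}}mB(\beta).\qquad∎$$

## C Proofs for main approximation result

**Proof of Theorem 4.1.** Use the anchor $\hat\beta$. For the log-link, apply Proposition 3.3 to all rows. For root-links, apply it with $\lambda=1/p$ to the positive counts, and apply Proposition 3.4 to the zero counts. Value, gradient and Hessian at $\hat\beta$ are preserved. Optimality gives $\nabla f(\hat\beta)^\top\Delta\ge0$ on $K$, so

$$B\le f-f^*\quad\text{and}\quad B_w\le f_w-f^*\qquad\text{on }K. \tag{7}$$

In particular $\hat\beta$ minimizes $f_w$. Let $\beta$ satisfy the hypothesis of (1). Since all remainders are nonnegative, $\min\{B,B_w\}\le T$ holds within each of the two classes of rows.

For the regular rows, take $m=C\big(d^k+\frac{dT}\lambda(1+\lambda\sqrt d/\varepsilon)^{2/(k+1)}\big)$. Then $T\le\lambda m/(192d)$ and the error is at most $\varepsilon/2$.

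For the zero counts, either use the exact reduction or, if $p\ge3$, take $m=Cd^{(p+1)/2}T/\varepsilon$. In the latter case, within this class, $|B_w-B|=|f_w-f|\le\frac\varepsilon{4T}B$. Thus $B\le2B_w$, hence $B\le2T$, and the error is at most $\varepsilon/2$.

The probability and time bounds follow from the proofs in Appendix B. ∎

**Proof of Corollary 4.2.** Write the prior as $e^{-R}$ with $R$ convex and infinite outside $K$. Let $\Psi$ and $\Psi_w$ be $f+R$ and $f_w+R$, minus their common value at $\beta_0$. Optimality of the mode gives $\nabla f(\beta_0)^\top\Delta+R(\beta)-R(\beta_0)\ge0$. So $B\le\Psi$ and $B_w\le\Psi_w$, which replaces (7). The preceding proof shows that $|\Psi-\Psi_w|\le\varepsilon$ on $E=\{\min\{\Psi,\Psi_w\}\le T\}$. In particular $\{\Psi_w\le T\}$ is bounded, so the coreset posterior is proper.

Convexity gives $\Psi(\beta_0+\Delta/2)\le\Psi(\beta_0+\Delta)/2$, and hence $\int e^{-\Psi/2}\le2^d\int e^{-\Psi}$. The posterior mass of $\{\Psi>T\}$ is therefore at most $2^de^{-T/2}\le\varepsilon$. The same holds for $\Psi_w$. So each posterior is within $\varepsilon$ of its conditional distribution on $E$. The two conditional densities have ratio in $[e^{-2\varepsilon},e^{2\varepsilon}]$, so their distance is at most $2\varepsilon$. ∎

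## D Proofs for the construction in one pass

**Proof of Theorem 5.1.** Under a root-link, maintain the loss of the zero counts exactly by repeated use of Carathéodory's theorem. All other rows are $\lambda$-regular at every point of $K$.

Consider any matrix $M^{-2}I+\sum_ia_iu_i^\top u_i$, summed over a subset of these rows with arbitrary anchors in $K$. Its eigenvalues lie between $M^{-2}$ and a polynomial in $n,M,y_{\max}$. Its log-determinant thus lies in a fixed interval of length $\Gamma=Cd\log(nM(1+y_{\max}))$. For a budget $m$ chosen below, set

$$T'=T+2+\Lambda_0,\qquad r^2=516\,T',\qquad\tau^2=\frac\Gamma{\lambda m}.$$

We will ensure $m\ge Cd^2$ and $\tau r<1/4$.

*Algorithm.* Start with $G=M^{-2}I$. New rows enter a buffer with weight $1$. Phase $t$ ends when the buffer has $2m$ rows, and then the following steps are performed.

1. Let $\beta_t$ minimize the weighted loss of all stored rows over $K$, up to additive error $1$. Compute $(a_i,u_i)$ at $\beta_t$ for the buffer rows.
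2. Let $R$ be the buffer and $G_R=\sum_{i\in R}a_iu_i^\top u_i$. While some $i\in R$ has $\|u_i\|_{(G+G_R)^{-1}}>\tau$, remove it from $R$ and update $G_R$. Move the final set $R$ from the buffer to the pool, record its pairs $(a_i,u_i)$, and add $G_R$ to $G$. Call the result $G_t$.
3. Make $R$ a group of level $0$. While two groups have the same level, reduce their union to one group of the next level with at most $m$ rows.

The reduction in step 3 uses Lemma 3.1 with failure probability $\delta/(2n)$. Its tensors are those of (4) with $k=2$, anchor $\beta_t$, matrix $G_t$, and $2\tau$ in place of $\tau$. Its constraints are the degree $2$ Taylor coefficients at $\beta_t$ and the entries of the recorded matrices $a_iu_i^\top u_i$. All these quantities are multiplied by the current weights, and so are the output weights.

Each removal in step 2 multiplies $\det(G+G_R)$ by at most $1-\lambda\tau^2\le e^{-\lambda\tau^2}$. Hence at most $\Gamma/(\lambda\tau^2)=m$ rows stay in the buffer. The algorithm stores $O(m\log n)$ rows besides the zero counts.

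*Invariant.* Assume that all reductions succeed. Let $f_t$ be the true loss of the stream up to the end of phase $t$, with minimum $f_t^*$ over $K$. Define

$$\mathcal L_t=\{\beta\in K:f_t\le f_t^*+T+2\},\qquad\mathcal L_t'=\{\beta\in K:f_t\le f_t^*+T'\}.$$

The definition of $\Lambda$ gives $\mathcal L_t\subseteq\mathcal L_s'$ for $s\le t$. We show the following by induction on $t$.

- (i) Every $\beta\in\mathcal L_t'$ satisfies $\|\beta-\beta_t\|_{G_t}\le r$.
- (ii) Measure the error of each reduction in phase $s$ uniformly on $\mathcal L'_s$. Then the errors of all reductions in phases $s\le t$ sum to at most $\varepsilon$.

By (ii) for the earlier phases, the stored loss $\tilde f$ in step 1 is within $\varepsilon$ of $f_t$ on $\mathcal L_t$. It follows that

$$\beta\in K,\quad\tilde f(\beta)\le f_t^*+T\qquad\Longrightarrow\qquad\beta\in\mathcal L_t. \tag{8}$$

Otherwise the segment from a minimizer of $f_t$ to $\beta$ contains a point with $f_t=f_t^*+T+2$. There $\tilde f\ge f_t^*+T+1$, which exceeds both endpoint values and contradicts convexity. Since $\tilde f(\beta_t)\le f_t^*+\varepsilon+1\le f_t^*+T$, we get $\beta_t\in\mathcal L_t$.

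A row that entered the pool in phase $s<t$ thus has $|u_i(\beta_t-\beta_s)|\le\tau r$, by (i) for phase $s$. By Lemma 2.3(c), the recorded pair of every row that has entered the pool is within a factor $2$ of its pair at $\beta_t$. Also $\|u_i\|_{G_t^{-1}}\le\tau$ for the recorded vectors, because $G$ only increases. This justifies the parameter $2\tau$ in step 3.

To prove (i), let $\beta\in\mathcal L_t'$. Let $\beta_t+\Delta$ be the point on the segment towards $\beta$ with $\|\Delta\|_{G_t}=\min\{\|\beta-\beta_t\|_{G_t},1/(4\tau)\}$. Between $\beta_t$ and $\beta_t+\Delta$, Lemma 2.3(c) shows that every row that has entered the pool has Hessian at least $1/64$ times its recorded one. All other rows have convex losses, and $M^{-2}\|\Delta\|^2\le4$. Hence

$$2T'\ge f_t(\beta_t)+f_t(\beta_t+\Delta)-2f_t(\beta_t+\Delta/2)\ge\frac{\|\Delta\|_{G_t}^2-4}{256}.$$

So $\|\Delta\|_{G_t}\le r<1/(4\tau)$, which forces $\beta=\beta_t+\Delta$ and proves (i).

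To prove (ii), consider a reduction in phase $t$ whose group covers the phases $s+1,\dots,t$. The weighted sum of its recorded matrices is exactly $G_t-G_s$. Its parameter $S$ therefore satisfies

$$S\le8\operatorname{tr}\big(G_t^{-1}(G_t-G_s)\big)\le8\log\frac{\det G_t}{\det G_s}.$$

As in (5), its error on $\mathcal L_t'$ is at most $C\sqrt{d+\log(n/\delta)}\,(S/m)\,\tau r^3$. Groups of one level cover disjoint ranges of phases, so their values of $S$ sum to at most $8\Gamma$. The total error is at most

$$C\log n\,\sqrt{d+\log(n/\delta)}\;\lambda\Big(\frac{\Gamma T'}{\lambda m}\Big)^{3/2}.$$

A budget $m=\tilde O\big(\frac{dT'}\lambda(1+\lambda\sqrt d/\varepsilon)^{2/3}\big)$ makes this at most $\varepsilon$ and meets the two earlier requirements on $m$.

At the end of the stream, output all stored rows. The set $\{\beta\in K:f\le f^*+T+2\}$ lies in every $\mathcal L_s'$, so the error on it is at most $\varepsilon$. The argument for (8) then gives the two-sided guarantee (1). ∎

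**Proof of Lemma 5.2.** For $\beta\in K$, round each mean up to a multiple of $1/n$, obtaining a vector $\nu(\beta)$. Since $\mu$ is increasing, $\nu(\beta)$ is determined by the position of $\beta$ relative to at most $2n^2M$ hyperplanes. So it takes at most $(Cn^2M)^d$ values.

Let $P_\nu(y_I)$ and $P_\beta(y_I)$ be the probabilities of the counts in an interval $I$ under the respective means. Rounding raises the sum of the means by at most $1$, so $P_{\nu(\beta)}(y_I)\ge e^{-1}P_\beta(y_I)$. For fixed $\nu$ and $I$, Markov's inequality gives $\Pr[P_\nu(y_I)\ge e^tP_{\beta^\circ}(y_I)]\le e^{-t}$.

Take $t=Cd\log(nM/\delta)$ and a union bound over $\nu$ and $I$. With probability at least $1-\delta$, every interval satisfies $f_I(\beta^\circ)\le f_I^*+t+1$. Adjacent intervals then satisfy $f^*_{I\cup J}\le f_{I\cup J}(\beta^\circ)\le f_I^*+f_J^*+2(t+1)$. ∎

## E Proofs for lower bounds

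**Proof of Lemma 6.1.** Let $K=\mathbb R^d$ and $q=\lfloor(d-1)/(k+1)\rfloor$. Use an intercept and $k+1$ blocks of $q$ coordinates, and pad with zeros. For an integer $1\le\ell\le q^{k-1}$ chosen below, let $\mathcal A\subseteq\mathbb Z_q^k$ be a union of $\ell$ cosets of the diagonal subgroup. Each value then occurs exactly $\ell$ times in each position.

The data consist of $\ell q^2$ *main* rows

$$x_{\alpha,j}=(1,e_{\alpha_1},\dots,e_{\alpha_k},e_j),\qquad\alpha\in\mathcal A,\ j\in\mathbb Z_q,$$

and $(k+1)q$ *auxiliary* rows, one for each coordinate in the blocks. An auxiliary row has intercept $1$, entry $k+1$ in its own coordinate, and zeros elsewhere. Both families have the same average row $\bar x$.

For a root-link, set all counts to $1$. The vector $\hat\beta=(1,0,\dots,0)^\top$ minimizes every summand, and all fitted means equal $\lambda'=1$.

For the log-link, give main rows count $0$ and auxiliary rows count $Y=\lceil\lambda n/((k+1)q)\rceil$. Put $\lambda'=Y(k+1)q/n$ and $\hat\beta=(\log\lambda',0,\dots,0)^\top$. The gradient there is $(\lambda'n-Y(k+1)q)\bar x^\top=0$, so $\hat\beta$ is optimal.

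In both cases $\lambda\le\lambda'\le\lambda+(k+1)/(\ell q)$. Let $\hat z$ be the common linear predictor and $g$ the loss of a main row. Set

$$h=C_0\big(\varepsilon/(\lambda\sqrt d)\big)^{1/(k+1)}\le C_0$$

for a large constant $C_0$. We claim that $|g^{(k+1)}|\ge c\lambda$ on $[\hat z,\hat z+(k+1)h]$, with $c$ independent of $C_0$. For the log-link this derivative is at least $\lambda'$. For a root-link,

$$g^{(k+1)}(1)=p\,k!\Big(\binom{p-1}k+(-1)^{k+1}\Big)\ne0,$$

because $p\ne k+1$. The claim follows by continuity, since in this case $h\to0$ as $d\to\infty$.

Suppose that a coreset $w$ has size less than $\ell q^2/2$. Then for some $\alpha\in\mathcal A$ the set $J=\{j:w_{\alpha,j}=0\}$ has at least $q/2$ elements. For $l\le k$, let $\Delta_l$ equal $he_{\alpha_l}$ in block $l$ and zero elsewhere. Let $\Delta_{k+1}$ equal $hq^{-1/2}\mathbf 1_J$ in the last block and zero elsewhere. For $U\subseteq[k+1]$ put $\beta_U=\hat\beta+\sum_{l\in U}\Delta_l$.

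Each $\Delta_l$ satisfies $\sum_i(x_i\Delta_l)^2\le(\ell q+(k+1)^2)h^2$. All linear predictors at $\beta_U$ lie in $[\hat z,\hat z+(k+1)h]$, where the second derivatives of the losses are $O(\lambda')$. As $\nabla f(\hat\beta)=0$,

$$f(\beta_U)-f^*\le C_1(\lambda\ell q+1)h^2,$$

where $C_1$ may depend on $C_0$. Choose

$$\ell=\min\Big\{q^{k-1},\Big\lfloor\frac T{2C_1\lambda qh^2}\Big\rfloor\Big\}.$$

Since $\lambda h^2\le C_0^2d^{-1/(k+1)}$ and $T\ge d$, for large $d$ we have $\ell\ge1$ and $f(\beta_U)\le f^*+T$. Hence

$$\Big|\sum_{U\subseteq[k+1]}(-1)^{|U|}(f_w-f)(\beta_U)\Big|\le2^{k+1}\varepsilon. \tag{9}$$

A row with $x_i\Delta_l=0$ for some $l$ contributes zero to this sum. The only other rows are $x_{\alpha,j}$ with $j\in J$, and their weights are zero. They all contribute the same mixed difference of $g$. By the mean value theorem, its absolute value is $h^{k+1}q^{-1/2}|g^{(k+1)}(\zeta)|$ for some $\zeta\in[\hat z,\hat z+(k+1)h]$. The left side of (9) is therefore at least $c\lambda h^{k+1}\sqrt q/2$. This contradicts (9) when $C_0$ is large.

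So every coreset has size at least $\ell q^2/2=\Omega(\min\{d^{k+1},dT/(\lambda h^2)\})$. The argument did not use the signs of the weights, and the sum in (9) annihilates polynomials of degree at most $k$. ∎

**Proof of Lemma 6.2.** Let $q=\Theta(\sqrt d)$ be a prime with $2q^2+1\le d$. Let $\mathcal A$ be a set of

$$L=\min\{q^{2(p-1)},\lfloor c_0q^{p-1}T/\varepsilon\rfloor\}$$

polynomials over $\mathbb F_q$ of degree less than $2(p-1)$, where $c_0$ is a small constant. Let $z_\alpha\in\{0,1\}^{q^2}$ be the indicator of the graph of $\alpha$, and put $\varrho_{\alpha\alpha'}=\langle z_\alpha,z_{\alpha'}\rangle/q$. This equals $1$ on the diagonal and lies in $[0,2p/q]$ elsewhere.

The matrix $G=(\varrho_{\alpha\alpha'}^{p-1})$ is positive semidefinite, being an entrywise power of a Gram matrix. It has trace $L$, and

$$\|G\|_F^2\le L+L^2(2p/q)^{2(p-1)}\le CL.$$

If $r$ of its eigenvalues are at least $1/2$, then $L\le L/2+\sqrt r\|G\|_F$, so $r\ge cL$. Thus $G\succeq\Pi/2$ for an orthogonal projection $\Pi$ of rank $r\ge cL$.

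*Step 1: there are constants $c_1,c_2>0$ and a vector $\nu\in\{1,2\}^L$ such that $\|G(v-\nu)\|_1\ge c_1L$ for every $v$ with at most $c_2L$ nonzero entries.*

Let $\sigma$ be uniform on $\{\pm1\}^L$. Since $\mathbb E\|G\sigma\|_1\le\sqrt L\|G\|_F$, at least half of all sign vectors satisfy $\|G\sigma\|_1\le CL$.

For fixed $\sigma'$, the function $\|\Pi(\sigma-\sigma')\|_2$ is convex and $1$-Lipschitz, and its second moment is at least $r$. By Talagrand's inequality [23], a convex $1$-Lipschitz function of independent signs deviates from its median by $t$ with probability at most $4e^{-ct^2}$. For large $L$ it is therefore below $\sqrt r/2$ with probability at most $e^{-cL}$.

A greedy choice now gives $e^{\Omega(L)}$ sign vectors that satisfy $\|G\sigma\|_1\le CL$ and, pairwise,

$$\|G(\sigma-\sigma')\|_1\ge\tfrac12\langle\sigma-\sigma',G(\sigma-\sigma')\rangle\ge r/16.$$

Put $\nu=(3\cdot\mathbf 1+\sigma)/2$ for each of them. For a small $c_1$, the vectors $G\nu$ are $4c_1L$-separated in $\ell_1$, and their diameter is $O(L)$.

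A subspace of dimension $s$ comes within distance $c_1L$ of at most $C^s$ of these vectors. Indeed, their nearest points in the subspace are $2c_1L$-separated and have diameter $O(L)$, so a volume comparison applies. For $s=\lfloor c_2L\rfloor$ and $c_2$ small, $\binom LsC^s$ is less than the number of candidates. Some $G\nu$ is therefore at distance at least $c_1L$ from the span of any $s$ columns of $G$, as required.

*Step 2: the data set.* For $\alpha\in\mathcal A$ and $j\in[q^2]$, take $\nu_\alpha$ copies of the row $(1,z_\alpha,e_j)$, padded with zeros, with count $0$. Let $K=\mathbb R_{\ge0}^d$, so that $f^*=0$.

Suppose that a coreset has size less than $c_2Lq^2/2$, and let $w_{\alpha j}$ be the total weight of the copies of a row. For at least half of the indices $j$, the vector $w_{\cdot j}$ has at most $c_2L$ nonzero entries. The numbers $R_{\alpha j}=(G(w_{\cdot j}-\nu))_\alpha$ thus satisfy $\sum_{\alpha,j}|R_{\alpha j}|\ge c_1Lq^2/2$. Averaging over $\alpha$ and selecting a sign, we find $\alpha'$ and $J\subseteq[q^2]$ with

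$$\Big|\sum_{j\in J}R_{\alpha'j}\Big|\ge c_1q^2/4.$$

For $t\in[0,1]$ let $\beta(t)=\frac hq(0,z_{\alpha'},t\mathbf 1_J)^\top\in K$, where $h^p=C_0\varepsilon/q$. Row $(\alpha,j)$ has linear predictor $h(\varrho_{\alpha\alpha'}+t\mathbf 1_{j\in J}/q)$. Therefore

$$f(\beta(t))\le Ch^pq^2(1+Lq^{-p})=CC_0\,\varepsilon\,(q+Lq^{1-p})\le T,$$

provided $c_0$ is small in terms of $C_0$ and $d$ is large.

So $E(t)=(f_w-f)(\beta(t))$ is a polynomial of degree at most $p$ that is bounded by $\varepsilon$ on $[0,1]$. Markov's inequality for polynomials gives $|E'(0)|\le2p^2\varepsilon$. On the other hand,

$$|E'(0)|=\frac{ph^p}q\Big|\sum_{j\in J}R_{\alpha'j}\Big|\ge\frac{p\,c_1C_0\,\varepsilon}4.$$

This is a contradiction for $C_0>8p/c_1$. Every coreset thus has size $\Omega(Lq^2)=\Omega(\min\{d^p,d^{(p+1)/2}T/\varepsilon\})$. ∎

**Proof of Theorem 6.3.** Put $\lambda=1$ for root-links, and let

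$$m_k=\frac{dT}\lambda\big(\lambda\sqrt d/\varepsilon\big)^{2/(k+1)},$$

so that $d^2\le m_k\le d^{O(A)}$. The integer $k$ that minimizes $d^k+m_k$ is bounded in terms of $A$. Theorem 4.1 therefore gives the upper bounds.

For each fixed $k\ge2$, the worst-case size is $\Omega(\min\{d^{k+1},m_k\})$. This is Lemma 6.1 unless $p=k+1$. In that case it follows from Lemma 6.2, because $m_k\le d^{3/2}T/\varepsilon$.

Let $k\ge2$ be the least integer with $m_k\le d^{k+1}$, which is again bounded in terms of $A$. The bound for $k$ gives $\Omega(m_k)$. If $k=2$, then $m_k\ge d^k$. If $k>2$, then $m_{k-1}>d^k$, and the bound for $k-1$ gives $\Omega(d^k)$. In both cases the size is $\Omega(d^k+m_k)$, and $d^k+m_k\ge\Phi(d,T/\lambda,\varepsilon/\lambda)$. For $p\ge3$, Lemma 6.2 supplies the remaining term. ∎
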